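# On Divergence of Tabular Temporal-Difference Learning with Regularized Corrections: A Sharp Regularization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

With a lookup table, the mean dynamics of off-policy temporal-difference (TD) learning are always stable. Jin, White and Wang recently showed that TDRC($\lambda$) and TDRC($\lambda$)-Huber inherit the stability of TD($\lambda$) once the regularization parameter $\beta$ is large enough. We determine how large it must be in the tabular case. Over problems with $n$ states, the worst-case threshold for TDRC($\lambda$) is

$$\frac{\sqrt n}{8\pi}+O(1),$$

for every constant $\lambda<1$ and every stepsize ratio $\eta$. Hence every fixed $\beta>0$ leads to divergence on some tabular problem, even when the importance-sampling ratios are at most $1.01$. This includes the recommended setting $\beta=\eta=1$. For the one-step algorithm we find the threshold, up to an additive constant, jointly in $n$ and the discount factor. For the Huber variant, our upper and lower bounds differ asymptotically by a factor of four. When $\beta=0$, a stepsize ratio of order $\sqrt n$ is necessary and sufficient for the linear algorithm.

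## 1. Introduction

Gradient corrections were introduced to prevent the divergence that function approximation can cause in off-policy TD learning (Baird, 1995; Sutton et al., 2009). TD with Regularized Corrections (TDRC) penalizes the secondary weights of the gradient method TDC with a parameter $\beta$. It equals TDC at $\beta=0$ and approaches TD as $\beta\to\infty$. Ghiassian et al. (2020) proposed the algorithm, recommended $\beta=1$ with stepsize ratio $\eta=1$, and proved convergence for all parameters when the mean TD matrix $A$ is positive definite.

Jin, White and Wang (2026), abbreviated JWW below, extended the theory to eligibility traces and to the clipped correction of Patterson et al. (2023). They also showed that positive definiteness can be weakened to positive stability if $\beta$ is sufficiently large. Tabular off-policy evaluation is the basic instance of this setting, since $A$ is then always positive stable but need not be positive definite.

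Two questions are left open, already for lookup tables. First, is a large $\beta$ really needed? The necessary condition of JWW (Section 6.2) applies to their small-gain certificate and, as they point out, does not imply divergence. Second, how much regularization is enough? On a tabular problem with discount factor $\gamma$, their computable bound for general traces is at least $\frac{\gamma}{1-\gamma}\|A\|_2\|A^{-1}\|_2-1$. This is unbounded even over two-state problems.

We answer both questions, with the following contributions.

1. **A sharp threshold.** TDRC($\lambda$) is stable on every $n$-state tabular problem if $\beta\ge\sqrt n/(8\pi)+8$. This is optimal up to the additive constant, for every constant $\lambda<1$ and every $\eta>0$. We also obtain the dependence on the discount factor and a bound for the Huber variant.

2. **Divergence without function approximation.** For every fixed $\beta>0$ and $\eta>0$, we construct a tabular problem on which the iterates diverge almost surely. The behavior policy can be arbitrarily close to the target policy.

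3. **The role of the stepsize ratio.** Tabular TDC($\lambda$) is stable under every behavior policy when $\eta\ge\sqrt n$, and this order is optimal. For $\beta>0$, by contrast, a single problem can be unstable for all large $\eta$.

To our knowledge, no tabular counterexample for TDC or TDRC was known. The closest example is due to Antrobius and Zhang (2026), who use a cyclic target policy and unequal visitation frequencies to destabilize tabular differential TD in the average-reward setting. For TDC, the standard lower bound on $\eta$ (Maei, 2011; JWW, Section 4.1) depends on the behavior distribution and is unbounded for fixed $n$.

Our stability proofs study the polygon spanned by the coordinates of a complex eigenvector. This device goes back to Dmitriev and Dynkin (1946); see also O'Cinneide (1991). The new step is a quantitative version with a forcing term, which represents the correction. For the Huber variant we use the feedback decomposition of JWW with an $L^2$ small-gain argument (Zames, 1966).

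Section 2 fixes the setting. Section 3 states the threshold results and the supporting lemmas. Section 4 treats $\beta=0$, Section 5 gives an example for the default parameters, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Tabular Off-Policy Evaluation

A *tabular problem* is a finite off-policy evaluation problem satisfying Assumption 1 of JWW in which the feature vector of state $k$ is the unit vector $\phi_k\in\mathbb R^n$. The target and behavior transition matrices are $P$ and $P^o$. The matrix $P^o$ is irreducible and is positive wherever $P$ is. Its stationary distribution is $\xi$, and $\Xi=\operatorname{diag}(\xi)$. The importance-sampling ratios are $\rho_t=P_{S_tS_{t+1}}/P^o_{S_tS_{t+1}}$.

The $\lambda$-parameters may be state-dependent or history-dependent, as in JWW. They determine a substochastic matrix $Q=P^{(\lambda)}$ with $I-Q$ nonsingular. For constant $\gamma$ and $\lambda$,

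$$Q=\gamma(1-\lambda)P(I-\gamma\lambda P)^{-1},\qquad\text{with row sums}\quad q=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}.\tag{1}$$

The mean TD matrix is $A=\Xi(I-Q)$. It is nonsingular, so by Gershgorin's theorem all its eigenvalues have positive real parts. That is, $A$ is positive stable.

### 2.2 The Algorithms and Their Mean ODEs

Let $e_t=\lambda_t\gamma_t\rho_{t-1}e_{t-1}+\phi_{S_t}$ and $\delta_t=\rho_t(R_{t+1}+\gamma_{t+1}\theta_t(S_{t+1})-\theta_t(S_t))$. The updates are

$$\begin{aligned}
x_{t+1}&=x_t+\eta\alpha_t\big[e_t\delta_t-\phi_{S_t}\phi_{S_t}^\top x_t-\beta x_t\big],\\
\theta_{t+1}&=\theta_t+\alpha_t\big[e_t\delta_t-\rho_t(1-\lambda_{t+1})\gamma_{t+1}\phi_{S_{t+1}}\operatorname{clip}_\tau(e_t^\top x_t)\big],
\end{aligned}$$

where $\operatorname{clip}_\tau$ truncates to $[-\tau,\tau]$. The case $\tau=\infty$ is TDRC($\lambda$), and $\tau<\infty$ is TDRC($\lambda$)-Huber. The *constrained* algorithm projects $U_t=(x_t,\theta_t)$ onto the centered Euclidean ball $B(R)$ after each step.

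The target point is $u^*=(0,v_\pi)$. When $\theta$ is measured from $v_\pi$, the mean ODE is

$$\dot x=-\eta(\Xi+\beta I)x-\eta A\theta,\qquad \dot\theta=-A\theta-\mathcal H_\tau(x).\tag{2}$$

Here $\mathcal H_\tau(x)=\mathbb E_\zeta[\rho_0(1-\lambda_1)\gamma_1\phi_{S_1}\operatorname{clip}_\tau(e_0^\top x)]$ is globally Lipschitz, and $\zeta$ is the stationary law of the state–trace process. For $\tau=\infty$ we have $\mathcal H_\infty(x)=Q^\top\Xi x$, and we write (2) as $\dot u=Gu$. We call a problem *unstable* at $(\beta,\eta)$ if $G$ has an eigenvalue with positive real part.

Eliminating $x$ shows that a number $s$ with $\operatorname{Re}s\ge0$ is an eigenvalue of $G$ if and only if some $\theta\neq0$ solves

$$\big[sI+(I-Q^\top W(s))A\big]\theta=0,\qquad W(s)=\operatorname{diag}\Big(\frac{\xi_k}{\xi_k+\beta+s/\eta}\Big).\tag{3}$$

Zero is never an eigenvalue, because $I-Q^\top W(0)=(A^\top+\beta I)(\Xi+\beta I)^{-1}$ is nonsingular.

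### 2.3 Results Used from Earlier Work

**Fact 1** (Yu, 2017; restated in JWW, Section 2.3). From any initial condition, the occupation measures of the state–trace process converge weakly to $\zeta$ almost surely. A function of $(S_t,e_t,S_{t+1})$ that is Lipschitz in $e_t$ has a finite stationary mean, and its time averages converge to that mean almost surely.

**Fact 2** (JWW, Appendices A.3–A.5, B.4, B.7 and B.8). Let the stepsizes satisfy Assumption 2 of JWW, for example $\alpha_t=\alpha(t+1)^{-c}$ with $0<c\le1$. Suppose that $A$ is positive stable and that the target is globally asymptotically stable for (2). Then, for all sufficiently large $R$, the constrained iterates converge to $u^*$ in probability and in mean.

JWW state their theorems under particular sufficient conditions. Their projection lemmas and stochastic approximation arguments use only the hypotheses listed in Fact 2.

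**Fact 3** (Maei, 2011; JWW, Section 4.1). If $\beta=0$, then $G$ is Hurwitz for all sufficiently large $\eta$.

A nonnegative initial trace stays nonnegative, so Fact 1 gives $e_0\ge0$ under $\zeta$. Hence, componentwise,

$$|\mathcal H_\tau(x)|\le Q^\top\Xi\,|x|.\tag{4}$$

## 3. The Regularization Threshold

We first state the main results. We then give the inequality behind the upper bounds and the two lemmas behind the lower bounds.

### 3.1 Main Results

For $q\in[0,1]$, define

$$m_*=\min\Big\{n,\ \pi\sqrt{\tfrac{2}{1-q}}\Big\},\qquad \kappa(n,q)=\Big(\frac{4\pi^2}{m_*}+2m_*(1-q)\Big)^{-1/2},$$

with $m_*=n$ when $q=1$. The function $\kappa$ is nondecreasing in both arguments, and

$$\kappa(n,1)=\frac{\sqrt n}{2\pi},\qquad \sup_n\kappa(n,q)=\big(32\pi^2(1-q)\big)^{-1/4}.$$

**Theorem 1 (Convergence above the threshold).** *Consider an $n$-state tabular problem in which the row sums of $Q$ are at most $q\le1$, and let $\eta>0$. Suppose that one of the following holds:*

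*(i) $\tau=\infty$ and $\beta\ge\kappa(n,q)/4+8$;*

*(ii) $\tau\in(0,\infty]$ and $\beta\ge\kappa(n,q)+5$.*

*Then the target is globally asymptotically stable for (2), and the constrained algorithm converges as in Fact 2.*

**Theorem 2 (Instability below the threshold).** *There is an absolute constant $K$ such that the following hold for every $n$, every constant $\lambda\in[0,1)$ and every $\eta_0>0$.*

*(i) Let $\gamma\in(0,1)$ and $\beta_0>0$, and let $q$ be given by (1). There is an $n$-state tabular problem with discount factor $\gamma$ that is unstable whenever*

$$\eta\ge\eta_0\qquad\text{and}\qquad\beta_0\le\beta\le\frac{\kappa(n,q)}{4(1+\lambda)(1+2\lambda)}-K.$$

*(ii) Let $\bar\rho>1$ and*

$$0<\beta\le\Big(1-\frac1{\bar\rho}\Big)\Big(\frac{\sqrt n}{8\pi}-K\Big).$$

*There is an $n$-state tabular problem, with a constant discount factor below one and all importance-sampling ratios at most $\bar\rho$, that is unstable for all $\eta\ge\eta_0$.*

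For a class of problems and fixed $\lambda$ and $\eta$, let $\beta^*$ be the smallest nonnegative number such that $G$ is Hurwitz on the whole class for all $\beta>\beta^*$. Combining the two theorems, with $\bar\rho\to\infty$ in Theorem 2(ii), gives the following.

**Corollary 3 (Sharp thresholds).** *For every constant $\lambda\in[0,1)$ and every $\eta>0$, the class of $n$-state tabular problems has*

$$\beta^*=\frac{\sqrt n}{8\pi}+O(1).$$

*For $\lambda=0$, the subclass with discount factor $\gamma$ has $\beta^*=\kappa(n,\gamma)/4+O(1)$. Both error terms are bounded by an absolute constant.*

The next result carries instability over to the Huber mean ODE and to the sample paths of the linear algorithm.

**Proposition 4 (Consequences of instability).** *Suppose that a problem with constant $\gamma$ and $\lambda$ is unstable at $(\beta,\eta)$.*

*(i) For every $\tau>0$, the target is not Lyapunov stable for (2).*

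*(ii) Let $\tau=\infty$ and let all rewards be zero, so that $u^*=0$. Fix the initial state and trace, and take $\alpha_t=\alpha/(t+1)$. For all but countably many $\alpha>0$ and Lebesgue-almost every $U_0$, the following hold almost surely. The unconstrained iterates satisfy $\|U_t\|_2\to\infty$. For every $R\ge\|U_0\|_2$, the constrained iterates satisfy $\liminf_t\|U_t-u^*\|_2>0$.*

By part (i), the leading term in Theorem 1(ii) cannot be improved by more than a factor of four.

### 3.2 A Polygon Inequality

Tabular TD has no undamped oscillations. The following lemma measures how much forcing is needed to sustain one. We write $[a]_+=\max\{a,0\}$.

**Lemma 5 (Polygon inequality).** *Let $Q\ge0$ be an $n\times n$ matrix with row sums at most $q\le1$, and let $\omega_1,\dots,\omega_n>0$. Suppose that $\theta,c\in\mathbb C^n$ satisfy $\|\theta\|_\infty=1$, $\|c\|_1\le\delta<1/3$ and*

$$(Q\theta)_k=\theta_k+i\omega_k(\theta_k+c_k),\qquad k=1,\dots,n.\tag{5}$$

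*Then*

$$\sum_k\big[\operatorname{Im}(c_k\bar\theta_k)\big]_+\ge\frac{1-3\delta}{\kappa(n,q)+1}.$$

When $c$ comes from the TDRC correction, the left side is at most about $1/(4\beta)$. Comparing the two bounds gives Theorem 1(i).

### 3.3 Construction of the Unstable Problems

Call a state a *source* if no target transition enters it. The value of a frequently visited source quickly tracks those of its successors, while its correction acts back on them. The next lemma describes the effect on the slower states.

**Lemma 6 (Reduction).** *Consider a sequence of tabular problems with constant $\gamma$ and $\lambda$ on a common state space $F\cup D$, together with parameters $(\beta,\eta)$ and positive numbers $\varepsilon\to0$. Suppose that the states in $F$ are sources whose probabilities $\xi_k$ are bounded away from zero. Suppose also that, for every $\sigma$ with $\operatorname{Re}\sigma>0$,*

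$$Q_{FD}\to V,\quad Q_{DD}\to\hat Q,\quad A_{DD}/\varepsilon\to\hat A,\quad W_F(\varepsilon\sigma)\to wI,\quad W_D(\varepsilon\sigma)\to\hat W(\sigma),$$

*where $w\ge0$ is a constant. If*

$$\big[\sigma(I+wV^\top V)+(I-\hat Q^\top\hat W(\sigma))\hat A\big]\vartheta=0\tag{6}$$

*has a solution with $\vartheta\ne0$ and $\operatorname{Re}\sigma>0$, then all but finitely many of the problems are unstable.*

We apply this lemma to one source and a directed ring $0,1,\dots,m$, in which state $k$ leads to $k-1$ and state $0$ leads to $m$. The source leads with equal probability to $0$ and to $l=3m/4$. State $0$ is updated more slowly than the rest of the ring.

Under TD, the ring carries a slowly decaying wave. The source averages two points of this wave that are a quarter of a period apart, and its correction feeds the result into state $0$. With indices modulo $m+1$, equation (6) will take the form

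$$z_k+b_k(z_k+wv_ky)=qz_{k-1}\ \ (0\le k\le m),\qquad y=\frac\gamma2(z_0+z_l),\qquad b_k=\frac{\sigma a_k}{1+\mu\sigma a_k}.\tag{7}$$

Here $a_k$ is the time constant of state $k$, and $\mu$ accounts for the traces.

**Lemma 7 (Instability of the ring).** *There is an absolute constant $K_0$ with the following property. Let $m$ be a positive multiple of four, $0<q\le\gamma\le1$, $m^2(1-q)\le2\pi^2$, $\mu\in[0,2]$, $w\in(0,1]$, $v\ge0$ and $\sum_kv_k\le1$. Set*

$$a_0=a:=\Big(\frac{4\pi^2}m+2m(1-q)\Big)^{1/2},\qquad a_1=\dots=a_m=\frac{2\pi}m.$$

*If*

$$\frac1w\le\frac{v_0}{2(1+2\mu)a}-K_0,\tag{8}$$

*then (7) has a solution with $z_0=1$ and $\operatorname{Re}\sigma>0$.*

## 4. The Role of the Stepsize Ratio $\eta$

Theorem 2 shows that increasing $\eta$ does not restore stability when $\beta>0$. At $\beta=0$ it does, by Fact 3. We now determine the ratio that is needed.

**Theorem 8 (Stepsize ratio for tabular TDC($\lambda$)).** *Let $\beta=0$.*

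*(i) If $\eta>0$ and $\eta\ge\|Q\|_2$, then $G$ is Hurwitz. In particular, $\eta\ge\sqrt n$ suffices on every $n$-state tabular problem.*

*(ii) There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\eta_0>0$, and let $\gamma,\lambda\in[0,1)$ give $q\ge1/2$ in (1). Then some $n$-state tabular problem with these $\gamma$ and $\lambda$ is unstable for all $\eta\in[\eta_0,c_0\sqrt n]$.*

Thus, up to constant factors, the linear algorithm is stable on all $n$-state problems in two parameter regions only: $\beta\gtrsim\sqrt n$ with any $\eta$, and $\beta=0$ with $\eta\gtrsim\sqrt n$.

Equation (3) explains the discontinuity at $\beta=0$. For large $\eta$, state $k$ mixes its TD and residual-gradient updates, as in Baird (1995), with weight $\xi_k/(\xi_k+\beta)$. At $\beta=0$ all weights equal one. For any $\beta>0$, sufficiently rare states have weight close to zero.

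## 5. An Illustration with the Default Parameters

The constant $K$ is not explicit, so we check directly that $4002$ states suffice for $\lambda=0$ and $\beta=\eta=1$. The construction in Appendix B.3 turns any solution of (7) with positive $a_k$ and $\operatorname{Re}\sigma>0$ into an unstable problem. Here $w=1/2$, $\mu=0$, $q=\gamma$ and $v=\frac\gamma2(\phi_0+\phi_l)$.

Take $m=4000$ and $a_1=\dots=a_m=\tan((2\pi-\varphi)/m)$ with $\varphi\in[0.01,0.1]$. First let $\sigma=i$ and $\gamma=1$. In the explicit solution (10) of Appendix B.2, we have $|E_k|<0.0008$ and

$$g^m=re^{i\varphi},\qquad g^l=ir^{3/4}e^{3i\varphi/4},\qquad 0.995\le r\le0.9953.$$

It follows that $\operatorname{Re}y\in[0.46,0.5]$, $\operatorname{Im}y\in[0.49,0.5]$ and $|z_m-g^m|<0.0004$. The equation for state $0$ requires

$$a_0=\frac{qz_m-1}{\sigma(1+wv_0y)}=\frac{4Z}{4+y},\qquad Z=\operatorname{Im}z_m+i(1-\operatorname{Re}z_m).$$

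Both $Z$ and $4+y$ lie in the open first quadrant. The ratio of imaginary to real part of $4+y$ lies in $[0.108,0.113]$. The same ratio for $Z$ exceeds $0.4$ at $\varphi=0.01$ and is below $0.106$ at $\varphi=0.1$.

Hence $\operatorname{Re}a_0>0$ throughout the interval, and $\operatorname{Im}a_0$ has opposite signs at its endpoints. These strict inequalities persist for some $\gamma<1$ and some $\sigma$ with $\operatorname{Re}\sigma>0$. The intermediate value theorem then gives a $\varphi$ for which $a_0$ is real and positive.

## 6. Conclusions

Large regularization is needed in the worst case, even for a lookup table and a nearly on-policy behavior. For TDRC($\lambda$), the required amount is $\sqrt n/(8\pi)+O(1)$, regardless of the conditioning of $A$.

Our examples use widely separated update rates and diverge slowly. They limit the guarantees that can be proved and do not describe typical performance. The exact leading constant remains open for the Huber variant, and for $\lambda>0$ at a fixed discount factor.

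## Appendix A. Proofs of the Convergence Results

Throughout this appendix, $\kappa=\kappa(n,q)$.

### A.1 Proof of Lemma 5

Let $\Pi$ be the convex hull of $0,\theta_1,\dots,\theta_n$, and put $z=\theta+c$. Represent each nonzero vertex of $\Pi$ by one index $j$. By (5),

$$\theta_j+i\omega_jz_j\in q\Pi\subseteq\Pi.$$

*Step 1: $\Pi$ contains the centered disc of radius $1-\delta$.* Let $h(\varphi)=\max_{u\in\Pi}\operatorname{Re}(e^{i\varphi}u)$, so that $\max h=1$. Each vertex attains this maximum on an arc of angles. On the arc of a nonzero vertex,

$$h=|\theta_j|\cos\psi,\qquad\psi=\arg(e^{i\varphi}\theta_j)\in[-\pi/2,\pi/2].$$

There the inclusion above gives $\operatorname{Im}(e^{i\varphi}z_j)\ge0$, and hence $|\theta_j|\sin\psi\ge-|c_j|$.

The function $h$ increases only while $\psi<0$. Since $1-\cos\psi\le|\sin\psi|$, its total increase on this arc is at most $|c_j|$. If $0$ is a vertex, then $h$ vanishes on its arc. The total increase over a period is therefore at most $\delta$, so $\min h\ge1-\delta$.

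*Step 2: an inequality at each vertex.* Write the boundary of $\Pi$ as $e^{r(\varphi)+i\varphi}$, where $r$ is $2\pi$-periodic on $\mathbb R$. Along an edge, $r(\varphi)=\text{const}-\log\cos(\varphi-\varphi_0)$, so $r''\ge1$.

Let $\theta_j$ be a vertex, at angle $\varphi_j\in\mathbb R$. By Step 1,

$$\operatorname{Re}(z_j\bar\theta_j)\ge(1-\delta)^2-\delta\ge1-3\delta.$$

Hence $\psi_j=\arg(z_j/\theta_j)$ lies in $(-\pi/2,\pi/2)$, and

$$\tan\psi_j\le p_j:=\frac{[\operatorname{Im}(c_j\bar\theta_j)]_+}{1-3\delta}.$$

For some $d\in(0,\pi/2+\psi_j)$ we can write

$$\theta_j+i\omega_jz_j=\theta_j\,e^{id}\,\frac{\cos\psi_j}{\cos(d-\psi_j)}.$$

This nonzero point lies in $q\Pi$. Since $\tan$ has slope at least one,

$$r(\varphi_j+d)-r(\varphi_j)\ge\log\frac1q+\int_0^d\tan(u-\psi_j)\,du\ge(1-q)+\frac{d^2}2-p_jd.\tag{9}$$

We may assume that $\varphi_j+d$ is at or beyond the next vertex. Indeed, up to that vertex, the function

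$$u\mapsto r(\varphi_j+u)-r(\varphi_j)-u^2/2+p_ju$$

is convex and vanishes at $0$. If it is at least $1-q\ge0$ at some $d>0$ on this edge, then it is also at least $1-q$ at the end of the edge.

*Step 3: going around the polygon.* Put $\chi=2\pi/m_*$ and $f(\varphi)=r(\varphi)-\chi\varphi$. By (9),

$$f(\varphi_j+d)-f(\varphi_j)\ge(1-q)-\tfrac12(\chi+p_j)^2.$$

The function $f$ is convex on each edge. We can therefore replace $\varphi_j+d$ by a vertex angle, strictly larger than $\varphi_j$, without decreasing the left side.

Repeat this step until a vertex recurs. This gives a cycle of $N\le n$ distinct vertices along which the angle advances by a positive multiple of $2\pi$. Along the cycle, $f$ decreases by at least $2\pi\chi$. Let $p$ be the sum of the $p_j$ on the cycle. Summing the inequalities and using $\sum p_j^2\le p^2$ gives

$$p^2+2\chi p\ge4\pi\chi-N\big(\chi^2-2(1-q)\big).$$

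The factor $\chi^2-2(1-q)$ is nonnegative, and it vanishes unless $m_*=n$. We may thus replace $N$ by $m_*$, after which the right side equals $\kappa^{-2}$.

Since $2\chi\kappa^2\le1/\pi$, we obtain $\kappa^2p^2+p\ge1$. If $p<1/(\kappa+1)$, then $\kappa^2p^2+p\le\kappa p+p<1$, a contradiction. Hence $p\ge1/(\kappa+1)$, which proves the lemma. ∎

### A.2 Proof of Theorem 1(ii)

We first show that every entry of

$$A(i\omega I+A)^{-1}=I-i\omega(i\omega I+A)^{-1}$$

has modulus at most $\kappa+5$ for real $\omega$. By conjugation and continuity, it suffices to take $\omega>0$. Let $y=i\omega(i\omega I+A)^{-1}\phi_j$ and $Y=\|y\|_\infty$. Then $\theta=y/Y$ and $c=-\phi_j/Y$ satisfy (5) with $\omega_k=\omega/\xi_k$. If $Y>3$, Lemma 5 gives

$$\frac1Y\ge\frac{1-3/Y}{\kappa+1}.$$

Thus $Y\le\kappa+4$ in all cases, which proves the claim.

Regard (2) as a linear system driven by $f(t)=\mathcal H_\tau(x(t))$. Its matrix is block triangular and Hurwitz. The transfer function from $f$ to $x$ is

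$$\big(\Xi+(\beta+s/\eta)I\big)^{-1}A(sI+A)^{-1}.$$

On the imaginary axis, its entries are bounded by $g=(\kappa+5)/(\beta+\min_k\xi_k)<1$.

Let $\|\cdot\|_T$ denote the norm of $L^2[0,T]$. By (4), causality and Plancherel's theorem,

$$\sum_j\|f_j\|_T\le\sum_k\xi_k\|x_k\|_T\le C\|u(0)\|_2+g\sum_j\|f_j\|_T,$$

where $C$ does not depend on $T$ or $u(0)$. Hence $f\in L^2[0,\infty)$, with norm at most a constant times $\|u(0)\|_2$.

The state $u(t)$ is the sum of an exponentially decaying term and the convolution of $f$ with an exponentially decaying kernel. By the Cauchy–Schwarz inequality, it is bounded by a constant times $\|u(0)\|_2$ and tends to zero. This is global asymptotic stability, and Fact 2 applies. ∎

### A.3 Proof of Theorem 1(i)

By part (ii), $G$ is Hurwitz for large $\beta$. By continuity of eigenvalues, it is enough to exclude an eigenvalue $s=i\omega$ with $\omega>0$ when $\beta\ge\kappa/4+8$.

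Suppose that $\theta$ solves (3) for such an $s$, with $\|\theta\|_\infty=1$. Put $z=-A\theta/s$ and $c=Q^\top Wz$. Then $z=\theta+c$, and (5) holds with $\omega_k=\omega/\xi_k$. Since $|W_k|\le\xi_k/\beta$, we have $\|c\|_1\le(1+\|c\|_1)/\beta$. Therefore

$$\|c\|_1\le\delta:=\frac1{\beta-1}<\frac13.$$

Let $J=\{j:\operatorname{Im}(c_j\bar\theta_j)>0\}$, and define

$$a_k=\sum_{j\in J}Q_{kj}\theta_j,\qquad b_k=\sum_{j\notin J}Q_{kj}\theta_j,\qquad \ell_k=\frac{W_k}{1+i\omega_k}.$$

Equation (5) gives $(1+i\omega_k)z_k=a_k+b_k+c_k$. Hence

$$\sum_{j\in J}c_j\bar\theta_j=\sum_kW_kz_k\bar a_k=\sum_k\ell_k\big(|a_k|^2+b_k\bar a_k+c_k\bar a_k\big).$$

Now $\operatorname{Im}\ell_k\le0$ and $|\ell_k|\le\xi_k/\beta$. Also $|a_k|+|b_k|\le1$, so $|a_kb_k|\le1/4$. Taking imaginary parts and applying Lemma 5 yields

$$\frac{1-3\delta}{\kappa+1}\le\frac{1/4+\delta}{\beta}.$$

Substituting the value of $\delta$ gives

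$$\kappa+1\ge\frac{4\beta(\beta-4)}{\beta+3}>4(\beta-7),$$

which contradicts $\beta\ge\kappa/4+8$. ∎

## Appendix B. Proofs of the Instability Results

### B.1 Proof of Lemma 6

By (1), the columns of $Q$ indexed by $F$ vanish. Write $\theta=(\theta_F,\vartheta)$ and $s=\varepsilon\sigma$. The $F$-rows of (3) say that $(A\theta)_F=-s\theta_F$, or equivalently

$$\theta_F=(sI+\Xi_F)^{-1}\Xi_FQ_{FD}\vartheta.$$

After division by $\varepsilon$, the $D$-rows become

$$\Big[\sigma I+\sigma Q_{FD}^\top W_F(sI+\Xi_F)^{-1}\Xi_FQ_{FD}+(I-Q_{DD}^\top W_D)\frac{A_{DD}}\varepsilon\Big]\vartheta=0.$$

This matrix is holomorphic on $\operatorname{Re}\sigma>0$ and converges pointwise to the matrix in (6). Since $|W_k|\le1$, the convergence is locally uniform by Vitali's theorem.

The limiting determinant is nonzero for large real $\sigma$, and by hypothesis it has a zero. By Hurwitz's theorem, all but finitely many of the determinants have a zero in $\operatorname{Re}\sigma>0$. ∎

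### B.2 Proof of Lemma 7

Condition (8) implies $a\le1/(2K_0)$, so we may take $a$ as small as needed. Note that $1/m=O(a^2)$ and $1-q=O(m^{-2})$. All error terms below have absolute constants on the disc $|\sigma-i|\le1/2$.

Set $z_0=1$ and $g=q/(1+b_1)$. All equations in (7), except the one for $k=0$, are solved by

$$z_k=g^k-wyE_k,\qquad E_k=\frac{b_1}{1+b_1}\sum_{j=1}^kg^{k-j}v_j,\qquad y=\frac{\gamma(1+g^l)}{2+\gamma wE_l}.\tag{10}$$

Taylor expansion gives

$$\log g=-(1-q)-\frac{2\pi\sigma}m+\Big(\mu+\frac12\Big)\frac{4\pi^2\sigma^2}{m^2}+O(m^{-3}).$$

It follows that $g^{\pm k}=O(1)$ for $k\le m$, that $E_k=O(a^2)$, and that

$$y=\tfrac12\big(1+e^{-3\pi\sigma/2}\big)+O(a^2).$$

Moreover, $qz_m=\exp(-2\pi(\sigma-i)+L(\sigma))$ for a holomorphic function

$$L(\sigma)=-m(1-q)+\Big(\mu+\frac12\Big)\frac{4\pi^2\sigma^2}m+O(wa^2+a^4).$$

The remaining equation, $1+b_0(1+wv_0y)=qz_m$, therefore holds if

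$$2\pi(\sigma-i)=L(\sigma)-\log\big(1+b_0(1+wv_0y)\big).\tag{11}$$

The right side is holomorphic and $O(a)$. By Rouché's theorem, (11) has a root $\sigma=i+O(a)$. At this root $y=(1+i)/2+O(a)$, and so

$$\log\big(1+b_0(1+wv_0y)\big)=a\sigma+\frac{(i-1)awv_0}2+\Big(\mu+\frac12\Big)a^2+O(wa^2+a^3).$$

Taking real parts in (11) and using the definition of $a$, we obtain

$$\begin{aligned}
(2\pi+a)\operatorname{Re}\sigma&=\frac{awv_0}2-\Big(\mu+\frac12\Big)\Big(a^2+\frac{4\pi^2}m\Big)-m(1-q)+O(wa^2+a^3)\\
&\ge\frac a2\big[wv_0-2(1+2\mu)a\big]-C(wa^2+a^3),
\end{aligned}$$

where $C$ is an absolute constant. By (8), the bracket is at least $2K_0aw$, and $w\ge a$. The last line is thus at least $(K_0-2C)wa^2$, which is positive for large $K_0$. ∎

### B.3 Proof of Theorem 2

In both parts we use a source $\star$ and the ring of Section 3.3. Any remaining states are absorbing under $P$ and are not entered from other states. We take $F=\{\star\}$ and set $\vartheta=0$ on the remaining states.

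*Part (i).* If $K$ is large and the stated range of $\beta$ is nonempty, then $\kappa=\kappa(n,q)$ is large. Hence $m_*$ is large and $q\ge1/2$. Let $m$ be the largest multiple of four not exceeding $m_*-2$, and take the $a_k$ of Lemma 7. Then

$$1/a\ge\kappa\sqrt{m/m_*}\ge\kappa-1.$$

Under the target policy, each ring state stays in place with probability $\lambda$ and otherwise moves along the ring. Set $\xi_k=\varepsilon q/(\gamma a_k)$ on the ring and $\xi_k=\varepsilon$ on the remaining states of $D$. Give the rest of the mass to $\star$, and let $P^o=\mathbf 1\xi^\top$.

As $\varepsilon\to0$, the limits in Lemma 6 are $w=1/(1+\beta)$, $\hat W=0$, $\hat Q=Q_{DD}$ and $V=v^\top:=Q_{\star D}$. On the ring, (6) reads

$$(\hat Q\vartheta-\vartheta)_k=\frac\gamma q\,\sigma a_k\big(\vartheta_k+wv_k\,v^\top\vartheta\big).\tag{12}$$

Let $(z,y,\sigma)$ solve (7) with $\mu=\lambda\gamma/q$ and $z_0=1$. Define

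$$d_k=\frac\gamma q\,b_k(z_k+wv_ky),\qquad \vartheta=z-\lambda d.$$

The definition of $b_k$ gives $d_k=\frac\gamma q\sigma a_k(\vartheta_k+wv_ky)$. Multiplying the first equation of (7) by $1-\gamma\lambda$ gives

$$\gamma P_{DD}z=z+(1-\lambda)d.$$

Consequently $(I-\gamma\lambda P_{DD})z=(1-\lambda)\vartheta$, so $\vartheta\ne0$. By (1),

$$\hat Q\vartheta=\gamma P_{DD}z=\vartheta+d,\qquad v^\top\vartheta=\gamma P_{\star D}z=y.$$

Thus $\vartheta$ solves (12). This step is valid for arbitrary positive $a_k$.

It remains to check (8). Counting only the paths that enter state $0$ and stay there gives

$$v_0\ge\frac{\gamma(1-\lambda)}{2(1-\gamma\lambda^2)}\ge\frac q{2(1+\lambda)}.$$

Also $\mu\le\lambda/q\le2$ and $(1-q^2)\kappa\le1$. Hence

$$\frac{v_0}{2(1+2\mu)a}\ge\frac{q^2(\kappa-1)}{4(1+\lambda)(1+2\lambda)}\ge\frac{\kappa}{4(1+\lambda)(1+2\lambda)}-1.$$

So (8) holds on the stated range of $\beta$ when $K\ge K_0+2$.

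Finally, one $\varepsilon$ works for the whole parameter range. Otherwise there would be a sequence $\varepsilon\to0$ with admissible parameters $(\beta,\eta)$ at which the problem is not unstable. Pass to a subsequence on which $\beta$ converges. Since $\varepsilon/\eta\to0$, Lemma 6 applies and gives a contradiction.

*Part (ii).* Let $m$ be the largest multiple of four not exceeding $n-2$, and take the $a_k$ of Lemma 7 with $q=1$. Put $\gamma=1-\varepsilon^2$. Under the target policy, ring state $k$ moves with probability $\varepsilon p_k$ and otherwise stays in place. The constants $p_k>0$ are chosen below.

Let $r=1-1/\bar\rho$, let $\nu$ be a strictly positive distribution, and set

$$P^o=(1-r)P+r\mathbf 1\nu^\top.$$

All importance-sampling ratios are at most $\bar\rho$. The stationary distribution is

$$\xi^\top=r\nu^\top(I-(1-r)P)^{-1}.$$

As $\varepsilon\to0$, it tends to a positive vector $\xi^0$ that does not depend on the $p_k$. Moreover, $\xi_\star=r\nu_\star$.

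Using $I-Q=(I-\gamma\lambda P)^{-1}(I-\gamma P)$, we find the limits

$$\hat Q=I,\qquad V=\tfrac12(\phi_0+\phi_l)^\top,\qquad \frac1w=1+\frac\beta{r\nu_\star},$$

$$\hat W_k=\frac{\xi_k^0}{\xi_k^0+\beta},\qquad(\hat A\vartheta)_k=\frac{\xi_k^0p_k}{1-\lambda}(\vartheta_k-\vartheta_{k-1}).$$

Choose $p_k=(1-\lambda)(\beta+\xi_k^0)/(\beta\xi_k^0a_k)$. Then (6) is exactly (7), with $z=\vartheta$, $q=\gamma=1$, $\mu=0$ and $v_0=1/2$. Condition (8) becomes

$$1+\frac\beta{r\nu_\star}\le\frac{\sqrt m}{8\pi}-K_0.$$

This holds when $K\ge K_0+2$ and $\nu_\star$ is close enough to one. Uniformity over $\eta\ge\eta_0$ follows as in part (i). ∎

### B.4 Proof of Proposition 4

*Part (i).* For some constant $C$,

$$\|\mathcal H_\tau(x)-\mathcal H_\infty(x)\|_2\le C\|x\|_2\,\mathbb E_\zeta\big[\|e_0\|_2\,\mathbf 1\{\|e_0\|_2\|x\|_2>\tau\}\big]=o(\|x\|_2).$$

Hence (2) has linearization $G$ at the target, and the principle of linearized instability applies.

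*Part (ii).* The unconstrained iterates, denoted here by $V_t$, satisfy

$$V_{t+1}=(I+\alpha_tG_t)V_t,$$

where $G_t$ is affine in $e_t$ and has stationary mean $G$. Each $G_t$ takes finitely many values. So, outside a countable set of $\alpha$, every factor $I+\alpha_tG_t$ is invertible.

By Fact 1, almost surely the averages of $G_t$ tend to $G$ and those of $\|G_t\|_2$ are bounded. Fix such a path and consider the blocks $2^j\le t<2^{j+1}$. The block sums of $\alpha_t\|G_t\|_2$ are bounded by some $L$. Summation by parts shows that the partial sums of $\alpha_t(G_t-G)$ within block $j$ tend to zero uniformly as $j\to\infty$.

The partial products $X_t$ within a block have norm at most $e^L$ and total variation at most $Le^L$. A second summation by parts shows that the partial sums of $\alpha_t(G_t-G)X_t$ also tend to zero uniformly. By the discrete Gronwall inequality, the block products $E_j$ converge to $E=\exp(\alpha(\log2)G)$.

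Split $\mathbb R^{2n}=\mathcal U\oplus\mathcal V$ according to the eigenvalues of $E$ with modulus greater than one and at most one. By hypothesis, $\mathcal U\ne\{0\}$. Choose $b>0$ and a norm $|u+v|=\max\{|u|,|v|\}$ such that

$$|Eu|\ge(1+4b)|u|\ \text{ on }\mathcal U,\qquad|Ev|\le(1+b)|v|\ \text{ on }\mathcal V.$$

From some index $J$ onward, $|E_j-E|\le b$. Then $E_j$ preserves the cone $\{|u|\ge|v|\}$ and expands its elements by at least $1+3b$. An orbit that never enters the cone grows by at most $1+2b$ per block.

Two distinct orbits of the second kind therefore cannot differ by an element of $\mathcal U$ at block $J$. By Fubini's theorem, their positions at block $J$ form a null set. By invertibility, so do their initial points.

Every other orbit eventually grows geometrically from block to block. Since products within a block have norm at most $e^L$, such an orbit satisfies

$$\|V_t\|_2\to\infty,\qquad\liminf_t\frac{\|V_t\|_2}{\max_{k\le t}\|V_k\|_2}>0.$$

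Projection onto $B(R)$ only rescales. By induction, the constrained iterates are

$$U_t=\frac{V_t}{\max\{1,\ \max_{k\le t}\|V_k\|_2/R\}},$$

so $\liminf_t\|U_t\|_2>0$. A final application of Fubini's theorem, over paths and initial points, completes the proof. ∎

## Appendix C. Proof of Theorem 8

### C.1 Sufficiency

By Fact 3 and continuity, it suffices to show that an eigenvalue $i\omega$ with $\omega>0$ forces $\eta<\|Q\|_2$. An eigenvector $(x,\theta)$ satisfies

$$-A\theta=\Xi x+\frac{i\omega}\eta x,\qquad i\omega\theta=\frac{i\omega}\eta x+A^\top x.\tag{13}$$

Neither component is zero. Normalize $\|\theta\|_2=1$, and write $X=\|x\|_2^2$ and $x^*\theta=a+ib$. Then $a^2+b^2\le X$.

Multiply the second equation by $\theta^*$ and substitute the first. The imaginary and real parts give

$$\eta=X+a,\qquad \frac{\omega b}\eta=x^*\Xi x>0.$$

Next multiply the first equation by $x^*\Xi^{-1}$. By the Cauchy–Schwarz inequality,

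$$\operatorname{Im}(x^*Q\theta)=b+\frac{(x^*\Xi x)(x^*\Xi^{-1}x)}b\ge b+\frac{X^2}b.$$

Since $|x^*Q\theta|^2\le X\|Q\|_2^2$, it follows that

$$\|Q\|_2^2>2X+\frac{X^3}{X-a^2}\ge2X+X^2+Xa^2\ge(X+a)^2=\eta^2.$$

The last inequality uses $X(1+a^2)\ge2aX$ and $X\ge a^2$. Finally, $\|Q\|_2\le\|Q\|_F\le\sqrt n$. ∎

### C.2 Necessity

Let $m=\lfloor(n-2)/3\rfloor$, which we may assume is at least $64$. Define

$$c=\frac{\gamma(1-\lambda)}{1-\gamma\lambda^2}\in\Big[\frac q2,q\Big],\qquad b=q-\lambda c=\frac{qc}\gamma\ge\frac18.$$

The target chain has two absorbing states $+$ and $-$, and three groups of $m$ states.

- Each of the states $1,\dots,m$ stays in place with probability $\lambda$ and otherwise moves to $+$.
- Each of $m$ sources moves to $+$ or $-$ with equal probability.
- Each of $m$ further sources moves to a uniformly chosen state in $\{1,\dots,m\}$ with probability $1/3$. It moves to $-$ with probability $\frac12-\frac c{6q}+\frac1{\sqrt m}$, and otherwise to $+$.

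Any remaining states are absorbing. Let $P^o=\mathbf 1\xi^\top$, with $\xi_k=\varepsilon$ on $\{1,\dots,m\}$ and $\xi_k=\varepsilon^2$ on the absorbing states. The $2m$ sources form the set $F$ and share the remaining mass equally.

Put $\bar\phi=m^{-1/2}\sum_{k=1}^m\phi_k$. By (1), the matrix $V$ has $m$ rows equal to each of

$$v_1=\frac q2(\phi_++\phi_-),\qquad v_2=\frac c{3\sqrt m}\,\bar\phi+\frac{q-c/3}2(\phi_++\phi_-)-\frac q{\sqrt m}(\phi_+-\phi_-).$$

In Lemma 6 we have $w=1$. The limit $\hat W$ equals $\eta/(\sigma+\eta)$ on $\{1,\dots,m\}$ and is zero elsewhere.

Let $M=I+V^\top V$ and $d=b\sqrt m\,\phi_+-(1-\lambda c)\bar\phi$. The span of $\bar\phi,\phi_+,\phi_-$ is invariant under $M$. For $\vartheta$ in this span, $\hat A\vartheta=-(d^\top\vartheta)\bar\phi$. Also $\hat Q^\top\bar\phi=\bar\phi+d$. Thus (6) becomes

$$\sigma(\sigma+\eta)M\vartheta=(d^\top\vartheta)(\sigma\bar\phi-\eta d).$$

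The nonzero vector $\vartheta=M^{-1}(\sigma\bar\phi-\eta d)$ solves this equation whenever

$$\sigma^2+\big(\eta-d^\top M^{-1}\bar\phi\big)\sigma+\eta\,d^\top M^{-1}d=0.$$

This quadratic has a root with positive real part if $\eta<d^\top M^{-1}\bar\phi$.

To bound that quantity, let $M_0=I+mv_1v_1^\top$. This matrix fixes $\bar\phi$ and $\phi_+-\phi_-$, and multiplies $\phi_++\phi_-$ by $1+mq^2/2$. Hence

$$\phi_+^\top M_0^{-1}v_2=\frac{q-c/3}{2+mq^2}-\frac q{\sqrt m}\le-\frac1{4\sqrt m},$$

$$mv_2^\top M_0^{-1}v_2=\frac{c^2}9+\frac{m(q-c/3)^2}{2+mq^2}+2q^2\le4.$$

Since $v_2^\top\bar\phi\ge1/(12\sqrt m)$, the Sherman–Morrison formula gives

$$\phi_+^\top M^{-1}\bar\phi=-\frac{m(\phi_+^\top M_0^{-1}v_2)(v_2^\top\bar\phi)}{1+mv_2^\top M_0^{-1}v_2}\ge\frac1{240}.$$

Because $M\succeq I$, we conclude that

$$d^\top M^{-1}\bar\phi\ge\frac{\sqrt m}{1920}-1>c_0\sqrt n$$

for a suitable $c_0>0$ and all large $n$. Lemma 6, applied along subsequences on which $\eta$ converges as in Appendix B.3, gives one $\varepsilon$ for which the problem is unstable throughout $[\eta_0,c_0\sqrt n]$. ∎
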